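# The Long-Time Behaviour of Multilevel Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel particle filter (MLPF) of Jasra, Kamatani, Law and Zhou is studied over an unbounded time horizon. Its resampling step keeps separating fine and coarse particles, and the coupling is generally expected to be lost. It is shown here that the coupling persists for all time when the data come from the model and the signal synchronizes under common noise. The increment variance then decays, uniformly in time, with every exponent below the long-time $\mathbb L_1$ order of the discretization, whatever the bounded Lipschitz likelihood. A converse is proved for informative observations. For every smooth, elliptic, dissipative scalar diffusion, double wells included, the unmodified Euler MLPF attains mean-square error $\mathcal O(\varepsilon^2)$ at all times for a cost per observation of $\varepsilon^{-5/2-o(1)}$, or $\varepsilon^{-2-o(1)}$ for additive noise. An example shows that atypical data can destroy the coupling.

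## 1 Introduction

Multilevel Monte Carlo [7] estimates an expectation by a telescoping sum over discretization levels. It is efficient when consecutive levels can be simulated close together. The MLPF of [11] applies this idea to filtering. At each level, a fine and a coarse particle filter share their Brownian increments, and their ancestor indices are maximally coupled. If the scheme has step $h$ and mean-square strong error $\mathcal O(h^\beta)$, an increment computed with $N$ particles has variance at most $C(n)h^{\beta/2}/N$ after $n$ observations.

A filter is meant to run indefinitely, and here the outlook has seemed poor. The proof in [11] follows the pairs whose ancestors have always agreed, and these die out exponentially fast [16]. The asymptotic variance bound in [12] grows exponentially in $n$. Time-uniform bounds are obtained there for other couplings, which require transition densities or a scalar state. For a double-well signal, degradation of the coupling is reported in [2].

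It was suggested in [9], and discussed in [16], that contracting dynamics may bring separated pairs back together. No time-uniform bound seems to have followed. One obstacle is that separated pairs have unequal weights, which cause further separations. This feedback need not be small.

This article asks whether the unmodified algorithm reaches a balance between separation and reunion, and at what rate. The answer involves only the problem without data. Let $\kappa$ be the order at which the scheme approximates the diffusion in $\mathbb L_1$, uniformly in time.

- If the signal synchronizes, the MLPF has every variance exponent below $\kappa$, uniformly in time and for finite $N$ (Theorem 4.2). Neither contraction nor weak observations are assumed.
- Under an identifiability condition, $\kappa$ cannot be exceeded when it is below the weak order (Theorem 4.3). In particular, the exponent $1/2$ of [11] is exact for scalar Euler schemes with multiplicative noise. The closest earlier lower bound [4] limits the exponent to $1$.
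- The data must be typical. For a constant observation sequence, the exponent can be arbitrarily small although $\kappa=1$ (Proposition 5.1).

The key observation is that, on average over the data, the ancestral line of a fine particle behaves like the signal itself, so selection drops out. This is made precise using the extended target of particle MCMC [1]. The coarse particle travels along that line and is occasionally thrown off it. After each separation it has a fair chance of returning for a long time.

## 2 Set Up

Consider the diffusion in $\mathbb R^d$
$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad X_0=x_0 .$$
Write
$$\mathsf d(x,x')=|x-x'|\wedge1,\qquad v(x)=e^{|x|},\qquad \bar v(x,x')=v(x)v(x').$$
Constants $C$, exponents $q$ and rates $r\in(0,1)$ may change from line to line. They never depend on time, the level, the number of particles or the data. Only $C$ may depend on $x_0$, and then at most through a power of $v(x_0)$.

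**Assumption 2.1** (SDE properties). The coefficients $a,b$ are smooth, and all their derivatives of order at least one are bounded. Also $b$ is bounded, $bb^T$ is uniformly positive definite, and $\langle a(x),x\rangle\le C-|x|^2/C$.

Let $F^\infty(x)=F^\infty(x,W)$ be the solution at time $1$ started from $x$, and $M=M^\infty$ its kernel. By [15, Theorem 1.2], the density of $M$ has two-sided Gaussian bounds around the flow of the drift, and its $x$-gradient has a Gaussian upper bound. So the density is bounded above, and bounded below on compact sets. Together with Itô's formula and Grönwall's inequality, this gives
$$\|M(x,\cdot)-M(x',\cdot)\|_{\rm tv}\le C\mathsf d(x,x'),\qquad C^{-1}|x-x'|\le\|F^\infty(x)-F^\infty(x')\|_{\mathbb L_2}\le C|x-x'|. \tag{1}$$

**Assumption 2.2** (Observation properties). Given the signal, $Y_0,Y_1,\dots$ are independent, and $Y_n$ has density $G(\cdot,X_n)$ with respect to a probability measure $\nu$. For some $c>1$ one has $c^{-1}\le G\le c$, and $|G(y,x)-G(y,x')|\le C|x-x'|$.

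These are the bounds imposed in [11]. Write $G_n=G(Y_n,\cdot)$. The observation $Y_0$ has no effect and is included for notational convenience. Unless stated otherwise, expectations include the data.

At level $l$, the map $F^\infty$ is replaced by a scheme $F^l(x,W)$ with step $h_l=2^{-l}$. It is continuous in $x$ and has kernel $M^l$. The hierarchy starts at a fixed, sufficiently large level $l_0$.

**Assumption 2.3** (Rates). There are $\alpha\ge\beta/2>0$, $\gamma>0$ and $\lambda\in(0,1)$ such that:

1. $M^l(v^k)\le C_kv^{\lambda k}$ for all $k\ge1$ and $l_0\le l\le\infty$;
2. $\|M^l(x,\cdot)-M(x,\cdot)\|_{\rm tv}\le C(1+|x|)^qh_l^\alpha$;
3. $\|F^l(x)-F^\infty(x)\|_{\mathbb L_2}\le C(1+|x|)^qh_l^{\beta/2}$;
4. simulating $F^l$ and $F^{l-1}$ with the same noise costs $\mathcal O(h_l^{-\gamma})$.

Let $X_n^{l,x}$ be the $n$-th iterate of $F^l$ from $x$. The same Brownian motion is used for all $l$ and $x$.

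**Assumption 2.4** (Synchronization). $\mathbb E\,\mathsf d(X_n^{\infty,x},X_n^{\infty,x'})\le Cr^n\bar v(x,x')^q$.

The *long-time order* $\kappa$ is the supremum of those $u\in[0,\alpha]$ for which there are $C,q$ such that
$$\mathbb E\,\mathsf d(X_n^{l,x},X_n^{\infty,x})\le Cv(x)^qh_l^u\qquad\text{for all }n,\ x,\ l\ge l_0. \tag{2}$$
It does not involve $G$.

## 3 Multilevel Particle Filters

The predictor and the filter at level $l\le\infty$ are given by $\eta_0^l=\delta_{x_0}$ and
$$\widehat\eta_n^l(f)=\frac{\eta_n^l(G_nf)}{\eta_n^l(G_n)},\qquad \eta_{n+1}^l=\widehat\eta_n^lM^l=:\Phi^l_{n+1}(\eta^l_n).$$

For $l>l_0$, the algorithm of [11] carries $N=N_l$ pairs $(U^i_{n,1},U^i_{n,2})$, all started at $(x_0,x_0)$. Let $w^i_{n,j}\propto G_n(U^i_{n,j})$ be the normalized weights. The following is done independently for $i=1,\dots,N$.

1. Draw $I=I^i_{n,1}$ from the weights $w_{n,1}$, and a uniform variable $\xi_n^i$ on $[0,1]$.
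2. If $\xi^i_n>(1-w^I_{n,2}/w^I_{n,1})_+$, set $I'=I$. Otherwise the pair is *separated*, and $I'$ is drawn with probabilities proportional to $(w_{n,2}-w_{n,1})_+$.
3. Draw a Brownian path $W^i_{n+1}$, and set $U^i_{n+1,1}=F^l(U^I_{n,1},W^i_{n+1})$ and $U^i_{n+1,2}=F^{l-1}(U^{I'}_{n,2},W^i_{n+1})$.

Steps 1 and 2 are the coupled resampling of [11], with the fine index drawn first. Each coordinate is a bootstrap particle filter. Let $\eta^N_{n,j}$ and $\widehat\eta^N_{n,j}$ be its unweighted and weighted empirical measures, and put
$$A_{l,n}=\widehat\eta^{N}_{n,1}-\widehat\eta^{N}_{n,2},\qquad \widehat\eta_n^{\rm ML}=\sum_{l=l_0}^LA_{l,n}.$$
Here $A_{l_0,n}$ is a single particle filter at level $l_0$, and the levels are run independently.

## 4 Theoretical Results

### 4.1 Main Result

The complexity theorem is stated first, and then the variance bound behind it. The supporting estimates are proved in the appendices.

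**Theorem 4.1** (Time-uniform MLPF). *Let Assumptions 2.1–2.4 hold. Then $\kappa>0$. For every Lipschitz $\varphi$ and $\delta>0$ there is $C$ with the following property. For each $\varepsilon\in(0,1)$ one can choose $L$ and $\{N_l\}$ so that*
$$\sup_{n\ge0}\mathbb E\big[(\widehat\eta^{\rm ML}_n(\varphi)-\widehat\eta_n^\infty(\varphi))^2\big]\le C\varepsilon^2,$$
*at a cost per observation of at most $C\varepsilon^{-2-(\gamma-\kappa)_+/\alpha-\delta}$.*

Since $\kappa>0$, this always improves on the single-level cost $\varepsilon^{-2-\gamma/\alpha}$.

*Proof.* By (1), Assumption 2.3 and induction, the left side of (2) is at most $C^nv(x)^qh_l^{\beta/2}$. For $n>T$, compare both processes with the exact solution restarted from $X^{l,x}_{n-T}$. Assumption 2.4 gives the bound $Cv(x)^q(C^Th_l^{\beta/2}+r^T)$. Taking $T$ to be a small multiple of $l$ shows that $\kappa>0$.

Fix $0<u<\kappa$ and $u<\alpha'<\alpha$. Given the data, the levels are independent. Theorem 4.2 and Lemma B.1 therefore bound the mean-square error, for any $\theta<1$, by
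$$C\Big[\sum_l\frac{h_l^u}{N_l}+\sum_lN_l^{-1-\theta}+\Big(\sum_lN_l^{-1}\Big)^2+h_L^{2\alpha'}\Big].$$
Take the least $L\ge l_0$ with $h_L^{\alpha'}\le\varepsilon$, and set
$$K=\sum_lh_l^{(u-\gamma)/2},\qquad N_l=\lceil\varepsilon^{-2}Kh_l^{(u+\gamma)/2}\rceil .$$
The first and last terms are at most $\varepsilon^2$. Moreover $N_l\ge\varepsilon^{-2}h_L^u\ge C^{-1}\varepsilon^{-(2-u/\alpha')}$, and $2-u/\alpha'>1$. So the middle terms are $\mathcal O(\varepsilon^2)$ for $\theta$ near $1$. The cost is
$$\mathcal O(\varepsilon^{-2}K^2)=\mathcal O\big(\varepsilon^{-2}L^2h_L^{-(\gamma-u)_+}\big).$$
It remains to take $u$ near $\kappa$ and $\alpha'$ near $\alpha$. $\square$

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold. The Euler scheme satisfies Assumption 2.3 with $\alpha=\beta=\gamma=1$, and with $\beta=2$ if $b$ is constant. Suppose that $d=1$, or that*
$$2\langle x-x',a(x)-a(x')\rangle+\|b(x)-b(x')\|_{\rm HS}^2\le-|x-x'|^2/C. \tag{3}$$
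*Then Assumption 2.4 holds and $\kappa\ge\beta/2$. The cost in Theorem 4.1 is thus $\mathcal O(\varepsilon^{-5/2-\delta})$, and $\mathcal O(\varepsilon^{-2-\delta})$ for constant $b$. If $d=1$ and $b$ is not constant, then $\kappa=1/2$.*

The facts about diffusions used here are of a familiar kind. See [6] for the contractive case and [14] for synchronization in dimension one.

*Proof.* Put $\psi(x)=(1+|x|^2)^{1/2}$. For some $\mu>0$ and all small $h$, dissipativity gives $\psi(x+ha(x))\le(1-\mu h)\psi(x)+Ch$. Since $b$ and the first two derivatives of $\psi$ are bounded, Itô's formula gives
$$\mathbb E e^{t\psi(z+b(x)W_h)}\le e^{t\psi(z)+C_kh},\qquad 0\le t\le k.$$
Iterating over $1/h$ steps proves item 1 with $\lambda=e^{-\mu}$. Item 2 is the weak error bound of [3] for bounded measurable test functions. Items 3 and 4 are classical [13].

In both cases of the statement, for every $\theta\in(0,1)$,
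$$\mathbb E\,\mathsf d(X_n^{\infty,x},X_n^{\infty,x'})\le Cr^n|x-x'|^\theta\bar v(x,x'). \tag{4}$$
Under (3) this follows from Itô's formula. If $d=1$, the flow preserves order, so
$$\mathbb E|X_n^{\infty,x}-X_n^{\infty,x'}|=|Mf(x)-Mf(x')|,\qquad f=M^{n-1}({\rm id})-\pi({\rm id}),$$
where $\pi$ is the invariant law. Lemma A.1(ii),(iii) gives (4).

Assumption 2.4 follows. Now replace the Euler maps by exact maps one at a time, starting with the last. By (4), Assumption 2.3 and the Cauchy–Schwarz inequality, the replacement at time $m$ contributes at most $Cr^{n-m}v(x)^qh_l^{\theta\beta/2}$ to (2). Summing gives $\kappa\ge\beta/2$.

Finally, if $d=1$ and $bb'\not\equiv0$, then $h_l^{-1/2}(X_1^{l,x}-X_1^{\infty,x})$ has a nonzero limit in law [10]. Hence $\kappa\le1/2$. $\square$

**Theorem 4.2.** *Let Assumptions 2.1–2.4 hold, and let $\varphi$ be Lipschitz, $0<u<\kappa$ and $0<\theta<1$. For all $l>l_0$ and $N\ge1$,*
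$$\sup_{n\ge0}\mathbb E\Big[\big(A_{l,n}(\varphi)-(\widehat\eta_n^l-\widehat\eta_n^{l-1})(\varphi)\big)^2\Big]\le\frac CN\big(h_l^u+N^{-\theta}\big).$$
*The same bound holds for the predictors. Given the data, each filter has bias at most $C/N$.*

*Proof.* For the predictors, combine Proposition B.1 and Theorem C.1, with slightly larger $u$ and $\theta$.

For the filters, put $f^l=G_n(\varphi-\widehat\eta_n^l(\varphi))/\eta_n^l(G_n)$. Then
$$(\widehat\eta^N_{n,1}-\widehat\eta^l_n)(\varphi)=\frac{\eta^l_n(G_n)}{\eta^N_{n,1}(G_n)}\,(\eta^N_{n,1}-\eta_n^l)(f^l).$$
By Lemma B.1(i), dropping the ratio costs $C/N$ in $\mathbb L_2$. Lemma B.1(ii) then gives the bias bound. By Lemma B.1(iii), $|f^l-f^\infty|\le Ch_l^uv$, so replacing $f^l$ by $f^\infty$ costs $Ch_l^uN^{-1/2}$. The coarse filter is treated in the same way. Now apply Proposition B.1 and Theorem C.1 to $f^\infty$. $\square$

### 4.2 Sharpness

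For the predictive mean, define
$$\sigma^2_{l,n}(x_0)=\liminf_{N\to\infty}N\,\mathbb E\big|(\eta^N_{n,1}-\eta^N_{n,2}-\eta_n^l+\eta_n^{l-1})({\rm id})\big|^2 .$$
A constant likelihood causes no separations, so a converse requires informative observations. The condition used is
$$\int|G(y,x)-G(y,x')|\,\nu(dy)\ge C^{-1}\mathsf d(x,x')\,\bar v(x,x')^{-q}. \tag{5}$$
It holds, for example, for $G(y,x)=\prod_i(1+\tfrac12y_i\tanh x_i)$ with $\nu$ uniform on $\{-1,1\}^d$.

**Theorem 4.3.** *Let Assumptions 2.1–2.4 and (5) hold, with $\kappa\le\beta/2$ and $\kappa<\alpha$. A bound*
$$\sigma^2_{l,n}(x_0)\le Cv(x_0)^qh_l^u\qquad\text{for all }l,n,x_0 \tag{6}$$
*holds for every $u<\kappa$ and for no $u>\kappa$.*

The condition $\kappa\le\beta/2$ is automatic when $\beta/2$ is the true $\mathbb L_1$ order at time $1$. The proof is in Appendix D.

## 5 An Example with Atypical Data

Theorem 4.2 averages over the data. It fails for arbitrary data, because observations can hold the filter in a region where the flow expands.

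**Proposition 5.1.** *For every $\delta\in(0,1)$ there are a scalar model with constant $b$, satisfying Assumptions 2.1 and 2.2, and a constant observation sequence with the following property. For the Euler scheme $\kappa=1$. Yet, given these data, for all large $l$ there is $n=\mathcal O(l)$ with $\sigma^2_{l,n}(0)\ge h_l^\delta$.*

*Proof.* Fix a large $\Lambda$ and put $b=\sqrt{2\Lambda}$. Choose a smooth drift with $|a(x)|\le\Lambda|x|$, equal to $\Lambda x$ on $[-R,R]$ and to $-\Lambda x$ far away. The radius $R$ is chosen last.

Take a Lipschitz $g$ with $1_{[-2,2]}\le g\le1_{[-3,3]}$. Let $\nu$ be uniform on $\{0,1\}$, with $G(1,\cdot)=(g+e^{-\Lambda})/2$ and $G(0,\cdot)=2-G(1,\cdot)$. All observations equal $1$. Below, $h=h_l$ is small and the $c_i>0$ are absolute constants.

For the linear drift, the Euler map is $x\mapsto(e^\Lambda+\mathcal O(h))x+S_l$, with $S_l$ a Wiener integral. The integrand of $(S_l-S_{l-1})/h$ is
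$$be^{\Lambda(1-t)}\big[\Lambda\chi(t)+\Lambda^2(1-t)/2\big]+\mathcal O(h),$$
where $\chi$ alternates between $1$ and $0$ on the fine grid. Hence $(S_l,(S_l-S_{l-1})/h)$ has a nondegenerate Gaussian limit, whose first component has variance $e^{2\Lambda}-1$.

On $\{\sup_{[0,1]}|W|\le K\}$, an Euler path that starts or ends in $[-3,3]$ stays in $[-R,R]$ when $R\ge R(\Lambda,K)$, by Grönwall's inequality. For large $K$ it follows that $\sup_xM^l(x,[-3,3])\le c_1e^{-\Lambda}$. So at times $m\ge1$, both weights $\omega_{m,j}$ of Appendix D are at least $c_2e^\Lambda$ on $[-2,2]^2$.

Consider $e_m=X_m^{l,0}-X_m^{l-1,0}$. Call a step *good* if $\sup|W|\le K$, $|S_l-S_{l-1}|\le Kh$, and the fine path ends in $[-1,1]$. From a fine position in $[-1,1]$, this has probability at least $c_3e^{-\Lambda}$ when $K$ is large. If also $|e_m|\le1$, a good step gives $|e_{m+1}-e^\Lambda e_m|\le K'h$ for some $K'=K'(\Lambda,K)\ge1$. Therefore
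$$K'h\le|e_m|\le1\quad\Longrightarrow\quad e^\Lambda/2\le|e_{m+1}/e_m|\le2e^\Lambda .$$

For large $K''\ge K$, the first step satisfies $|X_1^{l,0}|\le1$, $K'h\le|e_1|\le2K'h$ and $\sup|W|\le K''$ with probability at least some $p>0$ independent of $l$. Take $R=R(\Lambda,K'')$.

Let $n$ be the largest integer with $2K'h(2e^\Lambda)^{n-1}\le1$, so that $n\le1+\Lambda^{-1}\log(1/h)$. Such a first step followed by $n-1$ good steps keeps $|e_m|\le1$ and gives $|e_n|\ge e^{-\Lambda}4^{-n}$. By (14),
$$\bar\eta_n(|x_1-x_2|^2)\ge p\,e^{-2\Lambda}(c_2c_3)^{n-1}16^{-n}\ge C^{-1}h^{c_4/\Lambda}.$$
Choose $\Lambda>c_4/\delta$, and apply Lemma D.1 and Lemma B.1(iii). Finally, $\kappa=1$ by Corollary 4.1. $\square$

## 6 Conclusions

For a synchronizing signal and data from the model, the MLPF can be run indefinitely without modification. Its variance exponent is governed by the first moment of the discretization error without data, and the likelihood enters only the constants and the starting level. Those constants may be very large for metastable signals, so the results do not conflict with the experiments in [2].

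The analysis does not cover unbounded log-likelihoods or adaptive resampling. Nor does it decide whether the endpoint $u=\kappa$ is attained.

## Appendix A. Feynman–Kac Formulae

The estimates in this appendix hold for every data sequence. They are of the type proved in [17], and are derived here because uniformity in $l$ is needed. Write $\|f\|_v=\sup|f|/v$.

The following form of Harris' theorem [8] will be used. Suppose that a Markov kernel $R$ satisfies $RV\le V/2+K$, with $V\ge0$. Suppose also that $R(x,\cdot)\wedge R(x',\cdot)$ has mass at least $a_0>0$ whenever $V(x)+V(x')\le8K$. Then $R$ contracts the seminorm
$$\sup_{x,x'}\frac{|f(x)-f(x')|}{2+\frac{a_0}{2K}(V(x)+V(x'))}$$
by a factor less than $1$ that depends only on $a_0$. This follows by applying a maximal coupling, separately on and off the set $\{V(x)+V(x')\le 8K\}$.

**Lemma A.1.** *Let $k\ge1$ and $0<\theta<1$.*

*(i) One has $(M^l)^n(v^k)\le2^{-n}v^k+C$. Given the data, $\eta^l_n(v^k)+\mathbb E\eta^N_{n,j}(v^k)\le C$.*

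*(ii) If $|f|\le v^k$, then $|M^lf-Mf|\le Ch_l^{\theta\alpha}v^k$ and $|Mf(x)-Mf(x')|\le C\mathsf d(x,x')^\theta\bar v(x,x')^k$.*

*(iii) $M$ has an invariant law $\pi$, and $\|M^nf-\pi(f)\|_v\le Cr^n\|f\|_v$.*

*Proof.* Assumption 2.3(1) gives $M^l(v^k)\le v^k/(2c^2)+C$, and weighting increases a measure by a factor of at most $c^2$. This proves (i).

For (ii), use Hölder's inequality in the form
$$|(\mu-\mu')(f)|\le C\|\mu-\mu'\|_{\rm tv}^\theta\big[(\mu+\mu')(|f|^{1/(1-\theta)})\big]^{1-\theta},$$
together with (1) and Assumption 2.3. Part (iii) is Harris' theorem with $V=v$. $\square$

Let $Q_{p,n}f=G_pM^l(G_{p+1}M^l(\cdots G_{n-1}M^lf))$, with $Q_{n,n}$ the identity. Define
$$g^l_{p,n}=\frac{Q_{p,n}1}{\eta_p^l(Q_{p,n}1)},\qquad P^l_{p,n}f=\frac{Q_{p,n}f}{Q_{p,n}1},\qquad D^l_{p,n}f=g^l_{p,n}\,\big(P^l_{p,n}f-\eta^l_n(f)\big).$$

**Lemma A.2.** *If $l_0$ is large enough, then for every $k$, all $l_0\le l\le\infty$ and all $|f|\le v^k$,*
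$$C^{-1}v^{-q}\le g^l_{p,n}\le Cv,\qquad |D^l_{p,n}f|\le Cr^{n-p}v^q .$$

*Proof.* Write $H_p=Q_{p,n}1$, so that $H_n=1$ and $H_p=G_pM^lH_{p+1}$. Let $\epsilon_l$ be the operator norm of $M^l-M$ for $\|\cdot\|_v$. By Lemma A.1(ii), $\epsilon_l\to0$.

*Upper bound.* Assumption 2.3(1) with $k=1/\lambda$ gives a ball $\mathcal K$ with $M(v1_{\mathcal K^c})\le v/(8c^2)$. The density of $M$ is bounded, and that of $\pi=\pi M$ is bounded below on $\mathcal K$. So there is $C_0\ge1$ with
$$\|Mf\|_v\le C_0\pi(f)+\|f\|_v/(8c^2)\qquad(f\ge0).$$
Put $K=4c^2C_0$, and require $\epsilon_l\le1/(8c^2)$ and $\epsilon_lK\pi(v)\le1/2$. If $\|H_{p+1}\|_v\le K\pi(H_{p+1})$, then
$$\frac1{2c}\le\frac{\pi(H_p)}{\pi(H_{p+1})}\le2c,\qquad \|H_p\|_v\le c\Big(C_0+\frac K{4c^2}\Big)\pi(H_{p+1})\le K\pi(H_p).$$
By backward induction, these bounds hold for all $p$.

*Lower bound.* The identity
$$(M^l)^j-M^j=\sum_{i<j}(M^l)^i(M^l-M)(M^{j-1-i}-\pi)$$
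and Lemma A.1 give $|(M^l)^jf(x)-\pi(f)|\le C\|f\|_v(\epsilon_l+r^jv(x))$. Take $l_0$ large and $j=\lceil C(1+|x|)\rceil$. If $p+j\le n$, then
$$H_p(x)\ge c^{-j}(M^l)^jH_{p+j}(x)\ge\tfrac12c^{-j}\pi(H_{p+j})\ge\tfrac12(2c^2)^{-j}\pi(H_p).$$
If $p+j>n$, the final bound follows directly from $c^{-1}\le G\le c$. Thus $C^{-1}v^{-q}\le H_p/\pi(H_p)\le Kv$. Lemma A.1(i) and Jensen's inequality give the bounds on $g^l_{p,n}$.

*Forgetting.* One has $P^l_{p,n}=R_p\cdots R_{n-1}$, where
$$R_p(x,dz)=M^l(x,dz)\,G_p(x)H_{p+1}(z)/H_p(x).$$
The density of $R_p$ with respect to $M^l$ lies between $C^{-1}\bar v^{-q}$ and $C\bar v^q$. Since $\lambda<1$, there is an integer $k_0$ such that $R_p(v^k)\le C_kv^{k-1}$ for all $k\ge k_0$. This gives the drift condition for $V=v^{k_0}$.

On the corresponding bounded set, the overlap condition holds for large $l_0$. This follows from the lower bound on the density of $M$ over the unit ball and Assumption 2.3(2). Hence all the $R_p$ contract one and the same seminorm.

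A function bounded by $v^k$ becomes bounded by $Cv^{k_0}$ after at most $\lceil k\rceil$ steps. Therefore $|P^l_{p,n}f(x)-P^l_{p,n}f(x')|\le Cr^{n-p}\bar v^q$. Integrate in $x'$ against $g^l_{p,n}\eta_p^l$ to finish. $\square$

## Appendix B. $\mathbb L_2$-Error

Let $\eta^N_n$ be a bootstrap particle predictor at level $l$. Put $\zeta_p=\Phi_p^l(\eta^N_{p-1})$ and $e_p=\eta_p^N-\zeta_p$. The next lemma uses the telescoping argument of [5].

**Lemma B.1.** *Given the data, for $|f|\le v^k$, $q\ge2$ and $0<\theta<1$:*

*(i) $\|(\eta^N_n-\eta^l_n)(f)\|_{\mathbb L_q}\le CN^{-1/2}$;*

*(ii) $\|(\eta^N_n-\eta^l_n)(f)-\sum_{p=1}^ne_p(D^l_{p,n}f)\|_{\mathbb L_2}\le C/N$;*

*(iii) $|(\eta_n^l-\eta_n^\infty)(f)|\le Ch_l^{\theta\alpha}$.*

*Proof.* Abbreviate $D=D^l_{p,n}f$ and $g=g^l_{p,n}$. Started from $\mu$ at time $p$, the predictor recursion gives $f$ the value $\eta_n^l(f)+\mu(D)/\mu(g)$ at time $n$. Telescoping yields
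$$(\eta^N_n-\eta^l_n)(f)=\sum_{p=1}^n\left[\frac{e_p(D)}{\eta^N_p(g)}-\frac{\zeta_p(D)\,e_p(g)}{\eta_p^N(g)\,\zeta_p(g)}\right]. \tag{7}$$
Since $1/\mu(g)\le\mu(1/g)$, Lemmas A.1 and A.2 bound all moments of the reciprocal denominators. The conditional Marcinkiewicz–Zygmund inequality gives $e_p(D)=\mathcal O(r^{n-p}N^{-1/2})$ and $e_p(g)=\mathcal O(N^{-1/2})$ in every $\mathbb L_q$. Also $\zeta_p(D)=\mathcal O(r^{n-p})$. This proves (i).

Next, $\eta_p^l(g)=1$ and $\eta_p^l(D)=0$. So (i), applied at time $p$, gives $\eta^N_p(g)-1=\mathcal O(N^{-1/2})$ and $\zeta_p(D)=\mathcal O(r^{n-p}N^{-1/2})$. Inserting these in (7) proves (ii).

For (iii), use (7) for the model at level $\infty$, with $\eta_p^l$ in place of $\eta_p^N$. Then $e_p=\widehat\eta^l_{p-1}(M^l-M)$, and Lemma A.1(ii) applies. $\square$

Return to the coupled system at level $l$, and define
$$\mathcal D=\sup_n\mathbb E\,\mathsf d(U^1_{n,1},U^1_{n,2}).$$

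**Proposition B.1.** *Let $f$, which may depend on the data, satisfy $|f|\le v^k$ and $|f(x)-f(x')|\le\mathsf d(x,x')\bar v(x,x')^k$. For $0<\theta<1$,*
$$\mathbb E\big|(\eta^N_{n,1}-\eta^N_{n,2}-\eta_n^l+\eta_n^{l-1})(f)\big|^2\le\frac CN\big(\mathcal D+h_l^\alpha+N^{-1}\big)^\theta .$$

*Proof.* Put $\Gamma_p(x,x')=D^l_{p,n}f(x)-D^{l-1}_{p,n}f(x')$. Given the data and the past, the pairs at time $p$ are i.i.d. By Lemma B.1(ii) and the orthogonality of martingale increments, the left side is at most
$$\frac CN\sum_{p=1}^n\mathbb E\,\Gamma_p(U^1_{p,1},U^1_{p,2})^2+\frac C{N^2}.$$

Let $\eta_m^{l,x}$ be the predictor started from $\delta_x$ at time $p$. Then
$$P^l_{p,n}f(x)=\eta_n^{l,x}(f),\qquad g^l_{p,n}(x)=\prod_{m=p}^{n-1}\frac{\eta_m^{l,x}(G_m)}{\eta^l_m(G_m)}.$$
Apply Lemma B.1(iii) to the first expression and to the logarithm of the second. With the upper bound on $g^l_{p,n}$, this gives
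$$|D^l_{p,n}f-D^\infty_{p,n}f|\le C(n-p+1)v^qh_l^{\alpha/2}.$$

For $p<n$ one has $D^\infty_{p,n}f=G_pM(D^\infty_{p+1,n}f)/\eta_p^\infty(G_p)$. By Lemma A.1(ii), its values at $x$ and $x'$ differ by at most $C\mathsf d^{1/2}\bar v^q$. For $p=n$ this holds by hypothesis. Together with Lemma A.2, these bounds give
$$\Gamma_p^2\le C\bar v^q\min\big\{r^{n-p},\,(n-p+1)^2(\mathsf d+h_l^\alpha)\big\}.$$
Hence $\Gamma_p^2\le C\bar v^qr^{n-p}(\mathsf d+h_l^\alpha)^\theta$, with a larger $r<1$. Apply Hölder's inequality and sum over $p$. $\square$

## Appendix C. Estimates Along an Ancestral Line

Fix times $t\le n$. Let $\mathcal F_m$ be generated by $Y_{0:m-1}$ and all variables of the algorithm up to the construction of the particles at time $m$. Choose $B_n$ uniformly from $\{1,\dots,N\}$, independently of everything else. Trace its fine ancestry by $B_m=I^{B_{m+1}}_{m,1}$, and put
$$Z_m=U^{B_m}_{m,1},\qquad Z'_m=U^{B_m}_{m,2},\qquad \xi_m=\xi_m^{B_{m+1}},\qquad W_{m+1}=W_{m+1}^{B_{m+1}}.$$
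Then $Z_{m+1}=F^l(Z_m,W_{m+1})$. Also $Z'_{m+1}=F^{l-1}(Z'_m,W_{m+1})$, unless a separation occurs at time $m$.

Set $\Delta_m=|(\eta^N_{m,1}-\eta^N_{m,2})(G_m)|$. The ratio of the coarse weight to the fine weight at $B_m$ is
$$\frac{G_m(Z'_m)}{G_m(Z_m)}\cdot\frac{\eta^N_{m,1}(G_m)}{\eta^N_{m,2}(G_m)}.$$
So, for a constant $A$ depending only on $G$, a separation at time $m$ requires
$$\xi_m\le\min\big\{1-c^{-4},\ A\,\mathsf d(Z_m,Z_m')+A\Delta_m\big\}. \tag{8}$$
Define
$$L_m=\prod_{p=t}^{m-1}\frac{\eta^N_{p,1}(G_p)}{\eta_p^\infty(G_p)},\qquad d\widetilde{\mathbb P}=L_n\,d\mathbb P .$$

**Lemma C.1.** *The measure $\widetilde{\mathbb P}$ is a probability, under which the system is generated as follows. The indices $B_t,\dots,B_n$ are i.i.d. uniform and independent of $\mathcal F_t$, whose law is unchanged. At each time $t\le m<n$, the observation $Y_m$ is drawn from $G(\cdot,Z_m)\nu$, the index $I_{m,1}^{B_{m+1}}$ is set to $B_m$, and all other variables are drawn as in the algorithm. Moreover, for $t\le m\le n$ and nonnegative $\mathcal F_m$-measurable $\Psi^1,\dots,\Psi^N$,*
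$$\widetilde{\mathbb E}[\Psi^{B_m}]=\mathbb E\Big[\frac{L_m}N\sum_i\Psi^i\Big]. \tag{9}$$

*Proof.* Under $\mathbb P$, the law of $Y_m$ given $\mathcal F_m$ has density $y\mapsto\eta_m^\infty(G(y,\cdot))$. In the joint density, $Y_m$ and the choice $I^{B_{m+1}}_{m,1}=B_m$ therefore contribute
$$\eta_m^\infty(G_m)\,\frac{G_m(Z_m)}{N\eta^N_{m,1}(G_m)} .$$
Multiplication by $L_n$ turns this factor into $G_m(Z_m)/N$ and changes no other. This is the stated description. The description is consistent as $n$ varies, so (9) reduces to the case $n=m$, where it holds by definition. $\square$

In particular, under $\widetilde{\mathbb P}$ each $\xi_m$ is uniform and each $W_{m+1}$ is Brownian, independently of everything drawn before it.

**Theorem C.1.** *Let $0<u<\kappa$, $0<\theta<1$ and $s=h_l^u+N^{-1}$. Then $\mathcal D\le Cs^\theta$.*

*Proof.* Fix a small $\delta>0$. Since $\mathcal D\le1$, one may assume that $s$ is small.

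A *free pair* is a process $(X_j^{l,x},X_j^{l-1,x'})_{j\ge0}$. By (2) and Assumption 2.4, its mean distance $\mathsf d$ at time $j$ is at most $C_1\bar v(x,x')^q(r^j+s)$, with $C_1$ independent of $x_0$. Call $(x,x')$ *moderate* if $\bar v(x,x')^q\le s^{-\delta}$. From a moderate start,
$$\mathbb E\,\mathsf d(X_j^{l,x},X_j^{l-1,x'})\le C_1s^{-\delta}(r^j+s). \tag{10}$$

Let $j_0$ and $j_1$ be the least integers with
$$AC_1s^{-\delta}r^{j_0}/(1-r)\le1/4,\qquad r^{j_1}\le s.$$
Then $j_0<j_1$. Put
$$p_0=\tfrac12c^{-4j_0},\qquad J=\lceil p_0^{-1}\log(1/s)\rceil,\qquad T=Jj_1,\qquad t=(n-T)_+ .$$
Since $j_0=\mathcal O(1+\delta\log(1/s))$, one has $T\le s^{-C_2\delta}$, with $C_2$ independent of $\delta$ and $x_0$.

*Step 1: change of measure.* Let $\Omega_m$ be the event that every factor of $L_m$ is within $1/(2T)$ of $1$. On $\Omega_m$ one has $1/2\le L_m\le2$. Lemma B.1 and Chebyshev's inequality give $\mathbb P(\Omega_n^c)\le CT^3s$. By exchangeability,
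$$\mathbb E\,\mathsf d(U^1_{n,1},U^1_{n,2})\le CT^3s+2\,\widetilde{\mathbb E}[\mathsf d(Z_n,Z_n');\Omega_n]. \tag{11}$$

Let $E_1$ be the event that, for some $t\le m<n$,
$$A\,\mathsf d(Z_m,Z'_m)<\xi_m\le A\,\mathsf d(Z_m,Z'_m)+A\Delta_m .$$
Let $E_2$ be the event that one of these pairs $(Z_m,Z'_m)$ is not moderate. Both $\Delta_m$ and $\Omega_{m+1}$ are determined before $\xi_m$ is drawn. So (9), Lemma A.1(i) and Markov's inequality give
$$\widetilde{\mathbb P}(E_1\cap\Omega_n)\le2AT\sup_m\mathbb E\Delta_m,\qquad\widetilde{\mathbb P}(E_2\cap\Omega_n)\le CTs. \tag{12}$$

*Step 2: reunion.* Suppose $n\ge T$, and put $t_i=t+ij_1$. For $0\le i<J$, start a free pair from $(Z_{t_i},Z'_{t_i})$, driven by $W_{t_i+1},W_{t_i+2},\dots$. Let $\mathsf d^i_m$ be its distance at time $m\ge t_i$. Call block $i$ *successful* if
$$\xi_m>1-c^{-4}\quad(t_i\le m<t_i+j_0),\qquad \xi_m>A\mathsf d_m^i\quad(t_i+j_0\le m<t_{i+1}).$$
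Given the past at $t_i$, these two requirements are independent under $\widetilde{\mathbb P}$. By (10), a block with a moderate start succeeds with conditional probability at least
$$c^{-4j_0}\big(\tfrac34-AC_1j_1s^{1-\delta}\big)\ge p_0.$$
The probability that all starts are moderate and no block succeeds is therefore at most $(1-p_0)^J\le s$.

Let $E_3$ be the event that $\xi_m\le A\mathsf d_m^i$ for some block $i$ with a moderate start and some $t_{i+1}\le m<n$. By (10) and the choice of $j_1$, $\widetilde{\mathbb P}(E_3)\le CT^2s^{1-\delta}$.

Suppose that block $i$ succeeds and none of $E_1,E_2,E_3$ occurs. By (8) and induction on $m\ge t_i$, no further separation takes place, and $(Z_m,Z_m')$ coincides with the $i$-th free pair. On this event,
$$\mathsf d(Z_n,Z'_n)\le\sum_{i'<J}\mathsf d_n^{i'}\,1\{\text{start }i'\text{ is moderate}\}.$$
The right side has $\widetilde{\mathbb P}$-mean at most $CTs^{1-\delta}$.

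If $n<T$, use instead the single free pair started from $(x_0,x_0)$. By (2), its mean distance is at most $Cs$ at all times. Outside $E_1$ and an event of probability at most $CTs$, it coincides with $(Z_m,Z'_m)$.

In both cases, (11) and (12) give
$$\mathcal D\le CT^3s^{-\delta}\Big(s+\sup_m\mathbb E\Delta_m\Big). \tag{13}$$

*Step 3: the feedback.* Proposition B.1 and Lemma B.1(iii) give
$$\mathbb E\Delta_m\le Cs+Cs^{1/2}(\mathcal D+s)^{(1-\delta)/2}.$$
Inserting this in (13) yields
$$\mathcal D+s\le Cs^{1/2-(3C_2+1)\delta}(\mathcal D+s)^{(1-\delta)/2}.$$
Solve for $\mathcal D+s$ and take $\delta$ small. $\square$

## Appendix D. The Lower Bound

Fix the data. The limiting laws $\bar\eta_n$ of the pairs are those of [11, Appendix A], and have marginals $\eta_n^l$ and $\eta_n^{l-1}$. Put
$$\omega_{n,1}=\frac{G_n(x_1)}{\eta^l_n(G_n)},\qquad\omega_{n,2}=\frac{G_n(x_2)}{\eta_n^{l-1}(G_n)},\qquad\rho_n=\tfrac12\bar\eta_n(|\omega_{n,1}-\omega_{n,2}|).$$
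Let $\chi_{n,j}$ be the normalized $j$-th marginal of $(\omega_{n,j}-\omega_{n,1}\wedge\omega_{n,2})\bar\eta_n$. After resampling, the law of a pair is
$$\mu_n=(\omega_{n,1}\wedge\omega_{n,2})\bar\eta_n+\rho_n\,\chi_{n,1}\otimes\chi_{n,2}.$$
Moving $\mu_n$ by $(F^l,F^{l-1})$ gives $\bar\eta_{n+1}$.

Let $\bar X_m=(X_m^{l,x_0},X_m^{l-1,x_0})$, and let $\mathbb E_W$ average over its noise only. Dropping the product terms shows that, for $f\ge0$,
$$\bar\eta_n(f)\ge\mathbb E_W\Big[f(\bar X_n)\prod_{m<n}(\omega_{m,1}\wedge\omega_{m,2})(\bar X_m)\Big]. \tag{14}$$
Assumption 2.2 gives
$$|\omega_{n,1}-\omega_{n,2}|\le C(\mathsf d+\bar\eta_n(\mathsf d)),\qquad \rho_n+\mu_n(\mathsf d)\le C\bar\eta_n(\mathsf d). \tag{15}$$

**Lemma D.1.** *Given the data, $\sigma^2_{l,n}\ge\bar\eta_n(|x_1-x_2|^2)-|(\eta^l_n-\eta_n^{l-1})({\rm id})|^2$.*

*Proof.* The mean-square error is at least the expected conditional variance given the particles at time $n-1$. Multiplied by $N$, the latter equals
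$$\mathbb E|U^1_{n,1}-U^1_{n,2}|^2-\mathbb E\big|\big(\Phi^l_n(\eta^N_{n-1,1})-\Phi_n^{l-1}(\eta^N_{n-1,2})\big)({\rm id})\big|^2 .$$
The second term converges by Lemma B.1(i). For bounded continuous potentials and a Feller coupled kernel, the empirical law of the pairs converges to $\bar\eta_n$ in probability on bounded continuous functions [12, Theorem 3.1]. Truncating $|x_1-x_2|^2$ handles the first term. $\square$

*Proof of Theorem 4.3.* Theorem 4.2 gives (6) for $u<\kappa$. Suppose that (6) holds for some $u>\kappa$. Decreasing $u$, one may assume $u<\alpha\wedge\beta$. Write $h=h_l$ and $\bar{\mathcal D}=\sup_n\mathbb E\bar\eta_n(\mathsf d)$, and fix a small $\delta\in(0,\alpha/2)$.

In proving that a quantity bounded by $1$ is at most $Ch^{u'}$, any condition $Ch^\iota\le1/2$ with $\iota>0$ may be assumed. Indeed, if it fails then $1\le(2C)^{u'/\iota}h^{u'}$, and this constant still has the permitted dependence on $x_0$.

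*Step 1: separations are rare.* Lemma D.1, Fatou's lemma and Lemma B.1(iii) give $\mathbb E\bar\eta_n(|x_1-x_2|^2)\le Ch^u$ for all $n$. The lower bound in (1) and Assumption 2.3(3) then give
$$\mathbb E\mu_n(|x_1-x_2|^2)\le Ch^u. \tag{16}$$

Let $\mathcal K$ be any ball of radius $h^\delta$. Then $M^l(x,\mathcal K)\le C(h^\delta+v(x)h^\alpha)$, so $\eta^l_n(\mathcal K)\le Ch^\delta$ for $n\ge1$. The set $\{v(x_1)>h^{-\alpha/2}\}$ has $\mu_{n-1}$-mass at most $Ch^\alpha$. Outside it, the Cauchy–Schwarz inequality gives
$$\mathbb E_W\big[\mathsf d(F^l(x_1),F^{l-1}(x_2))\,1_{\mathcal K}(F^l(x_1))\big]\le Ch^{\delta/2}\big(\mathsf d+h^{\beta/2}\bar v\big)(x_1,x_2).$$
By (15), uniformly in $\mathcal K$,
$$\rho_n\chi_{n,1}(\mathcal K)\le Ch^{\delta/2}\big(\bar\eta_{n-1}(\mathsf d)+\bar\eta_n(\mathsf d)+h^{\beta/2}\big)+Ch^\alpha .$$
This bounds the mass of $\rho_n\chi_{n,1}\otimes\chi_{n,2}$ on $\{|x_1-x_2|\le h^\delta\}$. Its remaining mass is controlled by (16). Since also $\rho_0=0$, for all $n$
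$$\mathbb E\rho_n\le Ch^{u-2\delta}+Ch^{\delta/2}(\bar{\mathcal D}+h^{\beta/2}). \tag{17}$$

*Step 2: the pairs are close.* By Lemma B.1(iii),
$$2\rho_n\ge c^{-1}\bar\eta_n(|G_n(x_1)-G_n(x_2)|)-Ch^u.$$
The law $\bar\eta_n$ depends only on $Y_{0:n-1}$. Given these, $Y_n$ has $\nu$-density at least $c^{-1}$. So (5) gives $\mathbb E\bar\eta_n(\mathsf d\,\bar v^{-q})\le C(\mathbb E\rho_n+h^u)$.

The set $\{\bar v^q>h^{-\delta/4}\}$ has $\bar\eta_n$-mass at most $Ch^\alpha$. With (17), it follows that
$$\bar{\mathcal D}\le Ch^{u-9\delta/4}+Ch^{\delta/4}(\bar{\mathcal D}+h^{\beta/2}).$$
Absorbing the term in $\bar{\mathcal D}$ gives
$$\bar{\mathcal D}\le Ch^{u'},\qquad u'=\min\{u-9\delta/4,\ \beta/2+\delta/4\}.$$
For small $\delta$, one has $\kappa<u'<\alpha$.

*Step 3: removing the data.* Let $\mathbb E^l$ average over data generated from the level-$l$ model. Under this law, for each fixed $x_1$, the weight $\omega_{m,1}$ has conditional mean $1$ given $Y_{0:m-1}$. Hence
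$$\mathbb E_W\mathsf d(\bar X_n)=\mathbb E^l\mathbb E_W\Big[\mathsf d(\bar X_n)\prod_{m<n}\omega_{m,1}(\bar X_m)\Big].$$
Replace $\omega_{m,1}$ by $\omega_{m,1}\wedge\omega_{m,2}$ for $m=0,1,\dots$ in turn. At each replacement, bound $\mathsf d$ by $1$ and integrate out the later observations. By (14) and (15),
$$\mathbb E_W\mathsf d(\bar X_n)\le\mathbb E^l\Big[\bar\eta_n(\mathsf d)+\sum_{m<n}\rho_m\Big]\le C\sum_{m\le n}\mathbb E^l\bar\eta_m(\mathsf d).$$

The likelihood ratio of $Y_{0:n-1}$ between the two models is
$$\prod_{m<n}\frac{\eta_m^l(G_m)}{\eta^\infty_m(G_m)}\le\exp(Cnh^{\alpha/2}).$$
For $n\le l^2$ it may be assumed to be at most $2$. Thus $\mathbb E_W\mathsf d(\bar X_n)\le Cl^2h_l^{u'}$ for $n\le l^2$. Summing over all finer levels gives
$$\mathbb E\,\mathsf d(X_n^{l,x},X_n^{\infty,x})\le Cv(x)^ql^2h_l^{u'}\qquad(n\le l^2).$$
For $n>l^2$, compare with the exact solution restarted from $X^{l,x}_{n-l^2}$. By Assumption 2.4 and Lemma A.1(i), this adds at most $Cv(x)^qr^{l^2}$. So (2) holds with every exponent below $u'$, which contradicts $u'>\kappa$. $\square$
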